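# Spurious local optima at any prescribed degree in sum-of-squares estimation of regions of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential sum-of-squares programming is a local method for nonconvex problems such as region-of-attraction estimation. We show that local optimality gives no uniform approximation guarantee for this problem, however high the degree of the Lyapunov function is fixed. For every degree bound, every $n\ge2$, and every $M\ge16$, we construct a globally stable cubic system in $n$ states. If the positivity margin is small, a quadratic Lyapunov function attains the value $M$, yet at each degree up to the bound there are $2^{n-1}-1$ separated local maxima of value below $16$. For all but finitely many such margins, these maxima solve their own convex subproblems. We also determine the worst-case degree needed to deform one quadratic certificate of value at least $1$ into another while the value stays at least $1/8$. With multipliers of unrestricted degree, a small margin $\rho$, and vector fields of gain at most $\omega$, where $\omega\ge\rho^{-80}$, this degree is $\Theta(\rho^{-1/2}\log\omega)$.

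## I. Introduction

Sum-of-squares constraints turn the search for a global Lyapunov function into a semidefinite program [1]. Regional analysis is harder, because the Lyapunov function also describes the set on which it has to decay. Maximizing that set leads to a bilinear problem, commonly treated by coordinate descent [2].

Cunis and Legat [3] proposed to linearize all constraints at once and to solve a sequence of convex problems. They proved local convergence to a Karush-Kuhn-Tucker point under strong regularity and a contraction condition. Olucak and Cunis [4] added quadratic subproblems and a filter, again with a local analysis. The conclusions of [3] raise the prospect of a refined analysis in the manner of Legat, Yuan, and Parrilo [5], who proved that the Burer-Monteiro factorization of univariate sums of squares has no spurious local minima at rank two or more. In region-of-attraction estimation, the natural counterpart of the rank is the degree of the Lyapunov function. One may therefore hope that, at a sufficiently high degree, every local optimum is at least comparable to the best quadratic certificate.

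In this paper, we show that no degree depending only on the dimension and the degree of the dynamics has this property. Our example is

$$
\dot x_i=-x_i+x_i^2x_n\quad(i<n),\qquad \dot x_n=-x_n-\epsilon^2\sum_{i<n}x_i^3, \tag{1}
$$

which has a quadratic global Lyapunov function. Let $\epsilon$ be inverse-polynomially small in the degree bound, and let the positivity margin be small. Then the superlevel sets of the estimation problem split into $2^{n-1}$ pieces, and all but one of them miss the optimum by an arbitrarily large factor. The standard initial guess lies in such a piece. The splitting holds for multipliers of arbitrarily high degree and survives small perturbations of the vector field. For all but finitely many margins, the maximizers of the pieces are fixed points of the sequential algorithm, in the sense that they solve their own subproblems.

We then ask which degree removes the barrier between two quadratic certificates. A second, planar family gives a lower bound of order $\rho^{-1/2}\log\omega$ for small margin $\rho$ and gain $\omega\ge\rho^{-80}$. We match it by an upper bound that holds in every dimension, with multipliers of unrestricted degree and a constant-factor loss along the path.

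Earlier degree lower bounds in Lyapunov analysis, such as those of Ahmadi and El Khadir [6] and Zhao, Zhao, and Gan [7], concern the *existence* of a certificate. In our examples a quadratic certificate exists, and the high degree is needed to reach it. Feng and Lavaei [8] found exponentially many components for sets of static decentralized controllers, where the obstruction is an imposed controller structure. Kvalheim [9] proved that the space of smooth Lyapunov functions is path-connected for $n\ne4,5$ when the vector field may vary. We are not aware of earlier bounds on the degree needed to connect certificates for one system.

Section II collects classical tools and Section III states the problem. Section IV analyzes (1), and Section V draws the consequences for sequential programming. Section VI proves the matching degree bounds.

*Notation.* The polynomials and the sums of squares of degree at most $d$ are $\mathbb R_d[x]$ and $\Sigma_d[x]$. We write $f\succeq f'$ if $f-f'$ is a sum of squares. The Euclidean norm is $|\cdot|$, and $B_b=\{x: |x|^2\le b\}$. Finite-dimensional spaces of polynomials carry a fixed norm $\|\cdot\|$.

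## II. Preliminaries

### A. Polynomial inequalities

Let $P$ be a univariate polynomial of degree at most $d$ with $|P|\le1$ on $[-1,1]$. The inequalities of A. Markov, V. Markov, and Chebyshev [10] give

$$|P'(t)|\le d^2\quad\text{for }|t|\le1, \tag{2}$$

$$|P^{(k)}(0)|\le d^k\quad\text{for }k\ge0, \tag{3}$$

$$|P(t)|\le e^{da}\quad\text{for }a\ge0,\ 1\le t\le1+a^2/2. \tag{4}$$

Here (3) uses the bound $|T_m^{(k)}(0)|\le m^k$ for the Chebyshev polynomials, and (4) uses $T_d(\cosh a)=\cosh da$.

### B. Positivity certificates

**Theorem 1** (Putinar [11]; Scherer and Hol [12]). *Let $v\succeq c|x|^2$ with $c>0$. If a symmetric polynomial matrix $H$ is positive definite on $\{v\le1\}$, then $H=A_0^\top A_0+(1-v)A_1^\top A_1$ for some polynomial matrices $A_0,A_1$.*

We also need a standard bound that keeps track of degrees.

**Lemma 1.** *Let $c>0$, $k\ge1$, and $i\in\{0,1\}$. There is a constant $K$ such that every $f\in\mathbb R_{2k}[x]$ without terms of degree below $2i$ satisfies*

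$$K\|f\|\,|x|^{2i}-f\succeq\varsigma\,(c-|x|^2)$$

*for some $\varsigma\in\Sigma_{2k-2}[x]$.*

*Proof.* The polynomial $\sum_{j=i}^k|x|^{2j}$ has a positive definite Gram matrix in the monomials of degrees $i,\dots,k$. Hence $f\preceq K'\|f\|\sum_{j=i}^k|x|^{2j}$ for a constant $K'$. By the geometric sum formula, each $c^{j-i}|x|^{2i}-|x|^{2j}$ equals $c-|x|^2$ times an element of $\Sigma_{2k-2}[x]$. ∎

## III. Region-of-attraction Estimation

### A. Nonlinear optimization problem

Let $\dot x=\phi(x)$ be a polynomial system with $\phi(0)=0$, and write $\dot v=\partial_xv\,\phi$. Fix a *margin* $\rho>0$ and put $\varrho=\rho|x|^2$. We say that $\phi$ has *gain at most* $\omega$ if $|\phi(x)|\le\omega|x|$ on $B_{1/\rho}$.

Throughout, the degrees $d_0,d_2\ge2$ and $d_1\ge d_0-2$ are even. The decision variable is

$$\xi=(v,b,s_1,s_2)\in C=\mathbb R_{d_0}[x]\times\mathbb R\times\Sigma_{d_1}[x]\times\Sigma_{d_2}[x].$$

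The estimation problem of [3], with level $1$ and shape $|x|^2$, is

$$
\max_{\xi\in C}\ b\quad\text{s.t.}\quad
\begin{cases}
g_0(\xi)=v-\varrho\succeq0,\\
g_1(\xi)=s_1(|x|^2-b)+1-v\succeq0,\\
g_2(\xi)=s_2(v-1)-\dot v-\varrho\succeq0.
\end{cases} \tag{5}
$$

A feasible point is a *certificate* of value $b$. It is *quadratic* if $v$ is a quadratic form. For $\beta>0$, the set of certificates with $b\ge\beta$ is denoted by $\mathcal F_\beta$.

**Lemma 2.** *Let $\xi\in\mathcal F_\beta$ and $\Omega=\{v\le1\}$. Then $B_b\subset\Omega\subset B_{1/\rho}$, the set $\Omega$ is forward invariant, $\dot v\le-\varrho$ on $\Omega$, and $0\le v(0)=\min_\Omega v<1$. Moreover, $\mathcal F_\beta$ is compact, and it is bounded uniformly over vector fields of gain at most $\omega$.*

*Proof.* The inclusions and $\dot v\le-\varrho$ follow by evaluating (5). Trajectories starting in $\Omega$ therefore remain there and converge to the origin. Since $|x(t)|\ge e^{-\omega t}|x(0)|$, integration gives $v(x)-v(0)\ge\rho|x|^2/(2\omega)$ on $\Omega$. In particular, $1-v(0)\ge\rho\beta/(2\omega)$.

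We have $b\le1/\rho$, $0\le v\le1$ on $B_\beta$, and $0\le s_1\le2/\beta$ on $B_{\beta/2}$. Thus $b$, $v$, and $s_1$ are bounded, and $1-v$ is bounded away from zero on a fixed neighbourhood of the origin. There $0\le s_2(1-v)\le-\dot v$, which bounds $s_2$. Finally, sum-of-squares cones of fixed degree are closed. ∎

### B. Traps & Gates

**Definition 1.** A *trap* is a nonempty subset of $\mathcal F_\beta$ that is open and closed in $\mathcal F_\beta$ and contains no global maximizer of (5).

By compactness, $b$ attains a maximum on each trap, and every such maximizer is a spurious local maximizer of (5). A feasible path can leave a trap only by dropping below the value $\beta$.

**Definition 2.** A compact set $G\subset\mathbb R^n$ is a *gate* for $\mathcal F_\beta$ if every $\xi\in\mathcal F_\beta$ with $v\le1$ on $G$ satisfies $v<1$ on $G$.

If $G$ is a gate, the continuous function $\xi\mapsto\max_Gv$ omits the value $1$ on $\mathcal F_\beta$. The conditions $G\subset\Omega$ and $G\not\subset\Omega$ then define subsets of $\mathcal F_\beta$ that are both open and closed.

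## IV. A Cubic Example

System (1) is globally exponentially stable for every $\epsilon>0$, since

$$V=\epsilon^2\sum_{i<n}x_i^2+x_n^2\qquad\text{satisfies}\qquad\dot V=-2V.$$

For $n=2$ and $\epsilon=0$ it is, up to scaling, a classical example from Hahn's book [13], in which some trajectories escape to infinity. For small $\epsilon$, those trajectories make a long excursion and return.

The gate will be a thin ellipse. A polynomial that is bounded on this ellipse and on a disk varies little on an intermediate rectangle, and the flow spreads that rectangle over the whole ellipse.

**Lemma 3.** *Let $n=2$ and $h>0$. Every point of $\{V\le2h^2\}$ lies on a forward trajectory starting in*

$$R_h=\{|x_1|\le4/h,\ |x_2|\le2h\}.$$

*Proof.* Points with $x_1=0$ already belong to $R_h$. Off this invariant line,

$$\frac{d}{dt}\frac{x_2}{x_1}=-V=\frac12\dot V.$$

Follow the given point backwards until $V=4h^2$. The slope $x_2/x_1$ changes by at least $h^2$, so $|x_2/x_1|\ge h^2/2$ at one of the two endpoints. At that endpoint $|x_2|\le2h$, and hence $|x_1|\le4/h$. ∎

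For $\beta\in(0,1]$ and $i<n$, define

$$\delta=\sqrt{\beta/2},\qquad h=\frac{\delta}{64d_0^2},\qquad G_i=\{x\in\operatorname{span}(e_i,e_n): V(x)\le2h^2\}.$$

**Proposition 1.** *Let $0<\epsilon\le2^{-28}\beta^2d_0^{-8}$. For every margin $\rho>0$, each $G_i$ is a gate for $\mathcal F_\beta$. Every certificate with $b\ge16$ satisfies $G_i\subset\Omega$.*

*Proof.* The plane spanned by $e_i$ and $e_n$ is invariant and carries the planar system. We work in this plane, with coordinates $(x_1,x_2)$.

Let $\xi\in\mathcal F_\beta$ satisfy $G_i\subset\Omega$, and write

$$w=\frac{v-v(0)}{1-v(0)}=\sum_{j,k}c_{jk}x_1^jx_2^k,\qquad c_{00}=0.$$

By Lemma 2, $0\le w\le1$ on $\Omega$. If $\Omega$ contains the centred rectangle with half-sides $(a_1,a_2)$, then (3), applied in each variable, gives

$$|c_{jk}|\le\frac{(d_0/a_1)^j(d_0/a_2)^k}{j!\,k!}.$$

This holds for $(h/\epsilon,h)$ because $G_i\subset\Omega$, and for $(\delta,\delta)$ because $B_\beta\subset\Omega$. Taking geometric means, it also holds for $(a_1,a_2)=(\sqrt{h\delta/\epsilon},\sqrt{h\delta})$. On $R_h$ we obtain

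$$|w|\le\exp\left(4d_0\sqrt{\frac{\epsilon}{h^3\delta}}+2d_0\sqrt{\frac h\delta}\right)-1.$$

The hypothesis reads $\epsilon\le h^3\delta/(256d_0^2)$, so both terms in the exponent are at most $1/4$. Hence $w\le e^{1/2}-1<1$, that is, $v<1$ on $R_h$. Since $v$ does not increase along trajectories in $\Omega$, Lemma 3 gives $v<1$ on $G_i$.

If $b\ge16$, then $R_{\sqrt2}\subset B_{16}\subset\Omega$. By Lemma 3, $\Omega$ contains the planar set $\{V\le4\}\supset G_i$. ∎

We now show that every subset of the gates can be left outside $\Omega$.

**Theorem 2.** *Let $n\ge2$, $\beta\in(0,1]$, $M\ge16$, and*

$$0<\epsilon\le2^{-28}\beta^2d_0^{-8},\qquad0<\rho\le\epsilon^2/M.$$

*For system (1), the set $\mathcal F_\beta$ is the disjoint union of nonempty compact sets $\mathcal T_S$, indexed by $S\subset\{1,\dots,n-1\}$, such that:*

1. *$\mathcal T_\varnothing$ contains a quadratic certificate of value $M$;*
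2. *for $S\ne\varnothing$, the set $\mathcal T_S$ is a trap with $1\le\max_{\mathcal T_S}b<16$;*
3. *the point $(v,b,s_1,s_2)=(|x|^2,1,1,|x|^2)$ lies in $\mathcal T_{\{1,\dots,n-1\}}$.*

*Proof.* Let $\mathcal T_S$ consist of those $\xi\in\mathcal F_\beta$ for which $G_i\not\subset\Omega$ exactly when $i\in S$. By Proposition 1, these sets are open and closed in $\mathcal F_\beta$, and $b<16$ unless $S=\varnothing$.

Take $v=V/M$, $b=M$, $s_1=1/M$, and $s_2=v/2$. Then

$$g_0\succeq0,\qquad g_1=(|x|^2-V)/M\succeq0,\qquad g_2\succeq\tfrac12(v+v^2). \tag{6}$$

This proves the first claim.

Next, put $c=1-\epsilon^2$ and $v_S=V+c\sum_{i\in S}x_i^2$. The point $(v_S,1,1,v_S)$ satisfies $g_0,g_1\succeq0$. Since

$$v_S^2\succeq\sum_{i\in S}(x_i^4+x_i^2x_n^2)\succeq2\sum_{i\in S}x_i^3x_n,$$

it also satisfies

$$g_2=v_S-\varrho+v_S^2-2c\sum_{i\in S}x_i^3x_n\succeq v_S-\varrho+\epsilon^2v_S^2\succeq0. \tag{7}$$

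The maximum of $v_S$ on $G_i$ is $2h^2/\epsilon^2>1$ for $i\in S$ and $2h^2<1$ otherwise. The point therefore lies in $\mathcal T_S$, which proves the remaining claims. ∎

The point in the third claim has the form of the initial guess used in [3] for quadratic $v$: a Lyapunov function of the linearization, with $b=1$, $s_1=1$, and $s_2=|x|^2$. One system serves for all Lyapunov degrees up to $d_0$, and there is no upper bound on $d_1,d_2$. The substitution $x=\lambda z$ multiplies the margin by $\lambda^2$ and divides all values by $\lambda^2$. The same ratios therefore occur for any prescribed margin, including the value $10^{-6}$ used in [3].

A genericity assumption on the dynamics would not exclude these traps.

**Corollary 1.** *With all other data fixed, the conclusions of Theorem 2 hold for every cubic vector field that vanishes at the origin and is sufficiently close to (1).*

*Proof.* The lower bounds on $g_2$ in (6) and (7) have positive definite Gram matrices in the monomials of degrees one and two. A small change of the field changes $g_2$ by a small polynomial with terms of degrees two to four. All the certificates above thus remain feasible.

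Suppose that the conclusion of Proposition 1 fails along a sequence of fields tending to (1). Then, for some $i$ and along a subsequence, there are certificates of value at least $\beta$ with $\max_{G_i}v=1$, or with $b\ge16$ and $\max_{G_i}v\ge1$. By Lemma 2 they have a limit point. That point is feasible for (1) and contradicts Proposition 1. ∎

## V. Sequential Programming

Coordinate descent cannot leave $\mathcal T_S$ as long as it maintains feasibility and $b\ge\beta$. Indeed, the index $S$ depends on $v$ alone, and an update of $v$ with fixed multipliers moves along a feasible segment.

The sequential approach needs a separate argument, since its iterates may be infeasible. At $\xi$, it solves

$$\max_{\xi^+\in C}\ b^+\quad\text{s.t.}\quad g(\xi)+\nabla g(\xi)(\xi^+-\xi)\succeq0 \tag{8}$$

and moves to $\xi^t=\xi+t\Delta$, where $\Delta=\xi^+-\xi$ and $t\in(0,1]$. As $g$ is quadratic,

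$$g(\xi^t)=(1-t)g(\xi)+t\,[g(\xi)+\nabla g(\xi)\Delta]+t^2\,(0,\,-\Delta s_1\Delta b,\,\Delta s_2\Delta v). \tag{9}$$

We first show that short steps do not escape.

**Proposition 2.** *Let $\mathcal T\subset\mathcal F_\beta$ be a trap on which $b<\bar b$. There is $\gamma>0$ with the following property. Let $\xi_0\in\mathcal T$ and $\xi_{k+1}=\xi_k+t_k\Delta_k$, where $\xi_k+\Delta_k$ is feasible for (8) at $\xi_k$, $t_k\in(0,1]$, and $t_k\|\Delta_k\|^2\le\gamma$. Then the values $b_k$ cannot reach $\bar b$ without first dropping below $\beta$.*

*Proof.* Let $e(\xi)$ be the distance of $g(\xi)$ from the product of the sum-of-squares cones. By (9), there is a constant $L>0$ with

$$e(\xi_{k+1})\le(1-t_k)e(\xi_k)+Lt_k^2\|\Delta_k\|^2.$$

Induction gives $e(\xi_k)\le L\gamma$.

Choose $a>0$ such that the closed $2a$-neighbourhood of $\mathcal T$ misses $\mathcal F_\beta\setminus\mathcal T$ and satisfies $b<\bar b$. The compact shell

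$$\{\xi\in C: b\ge\beta,\ a\le\operatorname{dist}(\xi,\mathcal T)\le2a\}$$

contains no feasible point, so $e\ge e_*$ on it for some $e_*>0$. Take $\gamma<\min(a^2,e_*/L)$. Then no iterate lies in the shell, and each step has length at most $\sqrt\gamma<a$. The iterates therefore stay within distance $a$ of $\mathcal T$ as long as $b_k\ge\beta$. ∎

Suppose, in addition, that the line search never decreases a merit function $b-\mu e(\xi)$ with fixed $\mu\ge0$. Then $b_k\ge b_0$ for all $k$, and the values stay below $\bar b$ forever.

It remains to show that the spurious maximizers solve (8), regardless of the step size. This is not automatic, because the usual constraint qualification fails: $g_2$ vanishes at the origin for every certificate of positive value. We use the margin as a perturbation parameter instead.

**Theorem 3.** *Fix all data of Theorem 2 except $\rho$. For all but finitely many $\rho\in(0,\epsilon^2/M]$, every maximizer $\xi$ of $b$ over any of the sets $\mathcal T_S$ is an optimal solution of (8) at $\xi$.*

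*Proof.* The function $b_S(\rho)=\max_{\mathcal T_S}b$ is semialgebraic by quantifier elimination. It is therefore differentiable outside a finite set [14]. Let $\rho$ be a point of differentiability, and suppose that $\xi^+$ is feasible for (8) with $\Delta b>0$. We will make $\xi^t$ feasible at a cost of $O(t^2)$ in the margin.

The polynomials $v,v^+$ and all multipliers are sums of squares. Hence (9) gives

$$g_1(\xi^t)\succeq-t^2\Delta b\,s_1^+,\qquad g_2(\xi^t)\succeq-t^2(s_2^+v+s_2v^+).$$

Evaluating $g_2$ and its linearization at the origin, where $v(0)<1$, shows that $s_2(0)=s_2^+(0)=0$. So neither multiplier has terms of degree below two.

Choose $u=K_0\sum_{j=0}^{d_0/2}V^j$ with $K_0$ so large that $u\succeq v^+$, and note that $-\dot u\succeq0$. For $0<t\le1/2$, put

$$\hat v=v^t+2t^2u,\qquad\hat s=s_2^t+2t^2s_2^+.$$

Then $\hat s\preceq s_2+s_2^+$. Since $2v^t\succeq v$ and $2s_2^t\succeq s_2$, we have

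$$\hat s(\hat v-1)-\dot{\hat v}-\varrho\succeq g_2(\xi^t)+2t^2(s_2^+v^t+s_2^tu-s_2^+)\succeq-2t^2s_2^+. \tag{10}$$

Lemma 1 provides $K_1,K_2>0$, $\varsigma_1\in\Sigma_{d_1}[x]$, and $\varsigma_2\in\Sigma_{d_2}[x]$, all independent of $t$, such that

$$K_1-\Delta b\,s_1^+-2u\succeq\varsigma_1(b^+-|x|^2), \tag{11}$$

$$K_2|x|^2-(K_1+2)(s_2+s_2^+)\succeq\varsigma_2(1-\varrho/2). \tag{12}$$

Let $\lambda=1+K_1t^2$ and define

$$\tilde\xi=\left(\frac{\hat v}{\lambda},\ b^t,\ \frac{s_1^t+t^2\varsigma_1}{\lambda},\ \hat s+\frac{t^2\varsigma_2}{\lambda}\right)\in C.$$

For small $t$ we have $\tilde v\succeq\varrho/\lambda\succeq\varrho/2$. By (11) and $b^t\le b^+$,

$$\lambda g_1(\tilde\xi)=g_1(\xi^t)+t^2\left[K_1-2u+\varsigma_1(|x|^2-b^t)\right]\succeq0.$$

By (10) and (12),

$$\lambda\left[\tilde s_2(\tilde v-1)-\dot{\tilde v}\right]=\hat s(\hat v-\lambda)-\dot{\hat v}+t^2\varsigma_2(\tilde v-1)\succeq(\rho-K_2t^2)|x|^2.$$

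Thus $\tilde\xi$ is feasible for the margin $\rho_t=(\rho-K_2t^2)/\lambda=\rho-O(t^2)$.

As $t\to0$ we have $\tilde v\to v$, and $\max_{G_i}v\ne1$ for all $i$. Hence $\tilde\xi$ has the same index $S$ for small $t$, and $b_S(\rho_t)\ge b_S(\rho)+t\Delta b$. This contradicts differentiability at $\rho$. ∎

If the solution of (8) is unique, as it is under the regularity assumption of [3], the algorithm stays at $\xi$ whatever its line search. If a positive definite quadratic penalty on $\Delta$ is added, as in [4], then $\xi$ is always the unique solution of the subproblem.

## VI. Degree Analysis

We now ask how high the degree must be to connect two quadratic certificates.

### A. Lower bound

**Assumption 1.** The parameters satisfy $\beta\in(0,1]$, $M\ge3$, $0<\rho\le\beta/(256M)$, and $\omega\ge\rho^{-80}$.

Put $\epsilon=\sqrt{M\rho}\le\sqrt\beta/16$ and $\kappa=\omega^{1/4}\ge\rho^{-20}$. With

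$$V=\epsilon^2x_1^2+x_2^2,\qquad W=V-\beta/2,\qquad m=\kappa^2W^2(x_1^2-1)-1,$$

consider the planar system of degree nine

$$\dot x_1=-x_1+\kappa m\,x_1x_2^2,\qquad\dot x_2=-x_2-\epsilon^2\kappa m\,x_1^2x_2. \tag{13}$$

Again $\dot V=-2V$, and both axes are invariant. On $B_{1/\rho}$, each of $|x_1x_2|$, $|W|$, and $|x_1^2-1|$ is at most $1/\rho$. The gain is therefore at most $1+2\kappa^3\rho^{-4}\le\omega$.

In the coordinates $\epsilon x_1=r\sin\theta$, $x_2=r\cos\theta$, the system reads

$$\dot r=-r,\qquad\dot\theta=\kappa m\,r^2\sin\theta\cos\theta. \tag{14}$$

Our gate is the annular sector

$$G=\{\beta/4\le r^2\le\beta/2,\ |\theta|\le\pi/4\}.$$

Along most of its outer arc, the fast angular motion reverses direction within a thin layer. This will force $v$ to be almost constant on the arc.

**Lemma 4.** *Under Assumption 1, every certificate for (13) with $b\ge3$ satisfies $G\subset\Omega$.*

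*Proof.* Follow a point of $G$ backwards from its level $V_0\le1/2$ to the level $V=1$. It suffices to show that $x_1^2\le2$ somewhere on the way, since such a point lies in $B_3$.

Suppose not. Then $m\ge\kappa^2W^2-1$ throughout, and

$$\int_{V_0}^1m\,dV\ge\kappa^2\int_{1/2}^1\left(V-\tfrac12\right)^2dV-1=\frac{\kappa^2}{24}-1\ge2.$$

By (14), $\frac{d}{dV}\ln|x_1/x_2|=-\kappa m/2$. Initially $|x_1/x_2|\le1/\epsilon$. At $V=1$ we thus have $|x_1|\le|x_1/x_2|\le e^{-\kappa}/\epsilon<1$, a contradiction. ∎

**Proposition 3.** *Under Assumption 1, the set $G$ is a gate for $\mathcal F_\beta$ whenever*

$$d_0\le\frac1{256}\sqrt{\frac{\beta}{M\rho}}\,\ln\omega. \tag{15}$$

*Proof.* Let $\xi\in\mathcal F_\beta$ satisfy $G\subset\Omega$, and let $U(r,\theta)$ denote $v$ in the coordinates of (14). Then $0\le U\le1$ on $G$. Applying (2) to $2U-1$ on radial segments gives

$$|r\,\partial_rU|\le(2+\sqrt2)d_0^2\le4d_0^2\quad\text{on }G.$$

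Since $\dot v\le0$, it follows that

$$\dot\theta\,\partial_\theta U\le4d_0^2\quad\text{on }G. \tag{16}$$

Define

$$r_1^2=\frac\beta2,\qquad r_2^2=\frac\beta2-\frac1\kappa\ge\frac\beta4,\qquad\sin\theta_0=\frac{4\epsilon}{\sqrt\beta}\le\frac14,\qquad\eta=\frac{d_0^2}{\kappa\epsilon^2}.$$

For $r_2\le r\le r_1$ and $|\theta|\le\pi/4$, the radial bound yields

$$|U(r,\theta)-U(r_1,\theta)|\le2d_0^2\ln\frac{r_1^2}{r_2^2}\le\frac{8d_0^2}{\kappa\beta}\le\frac\eta{32}. \tag{17}$$

*Step 1: the two sides of the outer arc.* On $G\cap\{|\theta|\ge\theta_0\}$ we have $x_1^2\ge4$. There $m=-1$ for $r=r_1$ and $m\ge2$ for $r\le r_2$. In both cases, $|\dot\theta|\ge\kappa\epsilon\sqrt{\beta/2}\ge8\kappa\epsilon^2$. For $\theta\in[\theta_0,\pi/4]$, inequality (16) therefore gives

$$\partial_\theta U(r_1,\theta)\ge-\eta/2,\qquad\partial_\theta U(r_2,\theta)\le\eta/2.$$

Let $c_\pm=U(r_1,\pm\theta_0)$. Integrating both inequalities and using (17), we find

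$$|U(r_1,\theta)-c_+|\le\frac{\pi\eta}8+\frac\eta{16}\le\frac\eta2\quad\text{on }[\theta_0,\pi/4].$$

By symmetry of (14), the same holds with $c_-$ on $[-\pi/4,-\theta_0]$.

*Step 2: the gap between them.* Put $P(\theta)=(U(r_1,\theta)-c_+)(U(r_1,\theta)-c_-)$. Then

$$P(\theta)^2+P(-\theta)^2=Q(\cos\theta)$$

for a polynomial $Q$ of degree at most $4d_0$. By Step 1, $0\le Q\le\eta^2$ on $[\cos(\pi/4),\cos\theta_0]$. This interval has length at least $1/4$, and $1-\cos\theta_0\le\sin^2\theta_0$. After rescaling the interval to $[-1,1]$, we can apply (4) with $a=4\sin\theta_0$. For all $|\theta|\le\pi/4$,

$$|P(\theta)|\le\eta\,e^{8d_0\sin\theta_0}\le\eta\sqrt\kappa=:\zeta^2,$$

where we used (15) in the form $d_0\le\sqrt\beta\ln\kappa/(64\epsilon)$.

Every value of $U(r_1,\cdot)$ on the arc is thus within $\zeta$ of $c_+$ or $c_-$. The value $(c_++c_-)/2$ is attained, so $|c_+-c_-|\le2\zeta$. The oscillation on the whole arc is therefore at most $4\zeta$. From $\ln\kappa\le3\kappa^{1/8}$, $\epsilon^2\ge\rho$, and $\kappa^{1/4}\ge\rho^{-5}$, we get

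$$\zeta^2\le\frac{\beta\ln^2\kappa}{4096\,\epsilon^4\sqrt\kappa}\le\frac{9\beta\rho^3}{4096}<\left(\frac{\rho\beta}{20}\right)^2.$$

*Step 3: strict inequality.* On the $x_2$-axis within $B_\beta$, the decay condition reads $x_2\,\partial_{x_2}v\ge\rho x_2^2$. Integrating from $r_1$ to $\sqrt\beta$ gives $U(r_1,0)\le1-\rho\beta/4$. By Step 2, (17), and $\eta\le\zeta$,

$$U\le1-\rho\beta/4+5\zeta<1\quad\text{on }G\cap\{r\ge r_2\}.$$

From any other point of $G$, the backward trajectory stays in $G$ for a short time. Indeed, $r$ increases along it, and $|\theta|$ strictly decreases at $|\theta|=\pi/4$. Since $\dot v<0$ on $G$, such a point also satisfies $v<1$. ∎

**Theorem 4.** *Let Assumption 1 and (15) hold, and let $d_2\ge8$. The globally exponentially stable system (13) has gain at most $\omega$ and a quadratic certificate of value $M$. It also has a certificate with $v=|x|^2$ and $b=1$ that lies in a trap of $\mathcal F_\beta$ on which $b<3$.*

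*Proof.* The certificate (6) only uses $\dot V=-2V$ and $\rho\le\epsilon^2/M$, so it is feasible here.

For $v=|x|^2$, take $b=s_1=1$ and $s_2=2c\kappa^3x_1^2x_2^2W^2$ with $c=1-\epsilon^2$. Then $g_0\succeq0$, $g_1=0$, and

$$g_2=s_2x_2^2+2c\kappa x_1^2x_2^2+(2-\rho)|x|^2\succeq0.$$

The set $G$ is not contained in $B_1$. By Proposition 3 and Lemma 4, $\{\xi\in\mathcal F_\beta: G\not\subset\Omega\}$ is the required trap. ∎

### B. Upper bound

To connect two certificates, we flatten each Lyapunov function outside the set where it is known to decay. Convex combinations of the flattened functions are then feasible. The construction is related to the pointwise minima of Lyapunov functions used by Tan and Packard [15]. The next lemma is proved in the appendix.

**Lemma 5.** *Let $0<\rho\le1$ and $0<\eta\le1/8$. There is a square $\chi\in\mathbb R[t]$ of degree $O(\rho^{-1/2}\ln(1/\eta))$ such that $\chi\le1$ on $[0,1/\rho]$, $\chi\ge3/4$ on $[0,1/2]$, and $\chi\le\eta$ on $[1,1/\rho]$.*

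**Theorem 5.** *There is an absolute constant $K$ with the following property. Let $\phi$ have gain at most $\omega$, where $\omega\ge2$, and let two quadratic certificates of value at least $1$ be given. If $d_0\ge K\rho^{-1/2}\ln(\omega/\rho)$ and $d_1,d_2$ are sufficiently large, then the certificates are joined by a path in $\mathcal F_{1/8}$.*

*Proof.* The two quadratic forms $v_0,v_1$ satisfy $\varrho\preceq v_i\preceq|x|^2$. Hence $\rho\le1$, and $|\dot v_i|\le2\omega|x|^2$ on $B_{1/\rho}$.

Take $\chi$ from Lemma 5 with $\eta=\rho/(48\omega)$, and a positive integer $N=O(\ln\omega)$ with $N2^{-N}\le1/(16\omega)$. Define

$$f(t)=\int_0^t\chi,\qquad F_i=6f(v_i)+\varrho^N.$$

These polynomials have the claimed degree. Moreover, $f(t)\ge\frac34\min(t,\frac12)$ for $t\ge0$, and $f(t)\le t$ on $[0,1/\rho]$. Let $\Pi$ be the polygonal path with vertices $6v_0,F_0,F_1,6v_1$, and let $v\in\Pi$. Then $v\le7/8$ on $B_{1/8}$.

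*Step 1: positivity.* Since $\chi$ is a square,

$$f(v_i)-f(\varrho)=(v_i-\varrho)\int_0^1\chi\big(\varrho+\tau(v_i-\varrho)\big)\,d\tau\succeq0.$$

The univariate polynomial $6f(t)+t^N-t$ is nonnegative for $t\ge0$. It therefore has the form $\sigma_0(t)+t\sigma_1(t)$ with sums of squares $\sigma_0,\sigma_1$. Substituting $t=\varrho$ gives $F_i\succeq\varrho$, and hence $v\succeq\varrho$.

*Step 2: decay.* Let $v=\lambda_0F_0+\lambda_1F_1$ be a convex combination, and let $v(x)\le1$. If $v_i(x)\ge1/2$, then $6f(v_i(x))\ge9/4$. The indices with $v_i(x)<1/2$ thus carry weight at least $5/9$. In particular, $\varrho(x)<1/2$, so $x\in B_{1/\rho}$ and both $v_i(x)\le1/\rho$.

Indices with $v_i(x)\le1$ satisfy $\dot v_i\le-\varrho$, and the others satisfy $\chi(v_i)\le\eta$. Consequently,

$$\dot v\le-6\cdot\tfrac59\cdot\tfrac34\,\varrho+12\eta\omega|x|^2+4N2^{-N}\omega\varrho\le-2\varrho.$$

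On the segment from $6v_i$ to $F_i$, the inequality $v(x)\le1$ forces $v_i(x)<1/2$, and then $\dot v\le-\frac92\varrho+\frac14\varrho$. Thus $\dot v\le-2\varrho$ on $\{v\le1\}$ for every $v\in\Pi$.

*Step 3: multipliers.* Fix $\bar v\in\Pi$ and write $-\dot{\bar v}-\frac32\varrho=x^\top H(x)x$ with a symmetric polynomial matrix $H$. By Step 2, $H(0)$ is positive definite and $x^\top H(x)x>0$ on $\{\bar v\le1\}\setminus\{0\}$. By Finsler's lemma and compactness, $H+\mu(|x|^2I-xx^\top)$ is positive definite on $\{\bar v\le1\}$ for large $\mu$. The added term does not change $x^\top Hx$. Theorem 1, applied to this matrix and to the scalar $\frac{15}{16}-\bar v$ on $B_{1/8}$, gives sums of squares $\bar s_1,\bar s_2$ with

$$\tfrac{15}{16}-\bar v\succeq\bar s_1\left(\tfrac18-|x|^2\right),\qquad-\dot{\bar v}-\tfrac32\varrho\succeq\bar s_2(1-\bar v).$$

For any $v\in\Pi$, the point $(v,1/8,\bar s_1,\bar s_2)$ then satisfies

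$$g_1\succeq\tfrac1{16}-(v-\bar v),\qquad g_2\succeq\tfrac12\varrho+\bar s_2(v-\bar v)-(\dot v-\dot{\bar v}).$$

The perturbation in the second bound has no terms of degree below two. For $v$ near $\bar v$, Lemma 1 shows that the right-hand sides dominate $\varsigma_1(\frac18-|x|^2)$ and $\varsigma_2(1-\varrho)\succeq\varsigma_2(1-v)$, with sums of squares $\varsigma_1,\varsigma_2$ of bounded degree. The multipliers $\bar s_j+\varsigma_j$ make $v$ feasible with $b=1/8$. By compactness of $\Pi$, a single pair $d_1,d_2$ suffices.

*Step 4: the path.* Extend $\Pi$ by the segments $\{\lambda v_i:1\le\lambda\le6\}$. These are feasible with $b=1/8$, $s_1=6$, and the original $s_2$, since scaling turns $g_2$ into $\lambda g_2+(\lambda-1)(s_2+\varrho)$.

The certificates with $b=1/8$ and $v$ on the extended path form a compact set. It projects onto that path with convex fibres, so it is connected. Being semialgebraic, it is path-connected [14]. Lowering $b$ preserves feasibility and joins both given certificates to this set. ∎

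We combine the two bounds. Let $D(\rho,\omega)$ be the least $d_0$ such that, for every polynomial system of gain at most $\omega$ in any dimension, any two quadratic certificates of value at least $1$ are joined by a path in $\mathcal F_{1/8}$ once $d_1,d_2$ are large enough.

**Corollary 2.** *For $0<\rho\le1/6144$ and $\omega\ge\rho^{-80}$,*

$$D(\rho,\omega)=\Theta\big(\rho^{-1/2}\ln\omega\big)$$

*with absolute constants. The lower bound already holds for globally exponentially stable planar systems of degree nine.*

*Proof.* Apply Theorem 4 with $\beta=1/8$ and $M=3$, and Theorem 5 with $\ln(\omega/\rho)\le2\ln\omega$. ∎

## VII. Conclusions

The absence of spurious local minima established in [5] has no counterpart for problem (5) at any fixed degree, even for planar cubic systems with a quadratic global Lyapunov function. By Theorems 2 and 3, a proof that sequential sum-of-squares programming always converges to a fixed point, or even to a local maximizer, would not by itself bound the ratio to the optimal value. For two given quadratic certificates, Corollary 2 identifies, in its parameter range, the worst-case degree at which the barrier shrinks to a constant factor.

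These are worst-case results, and their constants are far from those of engineering examples. We do not claim that the spurious maximizers are strongly regular. Nor do we exclude that a long, infeasible step jumps out of a trap. Proposition 2 shows that such a step, or a drop of the objective below $\beta$, is necessary for an escape.

## Appendix

The proof of Lemma 5 follows the standard recipe of a Chebyshev polynomial followed by error reduction, known from the approximation of Boolean functions [16], [17].

Let $k=\lceil\rho^{-1/2}\rceil$ and $u(t)=T_k(1+2\rho(1-t))$. Then $|u|\le1$ on $[1,1/\rho]$, and $u\ge1+k^2\rho\ge2$ on $[0,1/2]$. On $[0,1]$ we have $1\le u\le\cosh(2k\sqrt\rho)\le\cosh4<28$. Hence $z=(u+1)/29$ maps $[0,1/\rho]$ into $[0,1]$, with $z\ge3/29$ on $[0,1/2]$ and $z\le2/29$ on $[1,1/\rho]$.

For $L=\lceil\frac12\,58^2\ln(1/\eta)\rceil$, put

$$A(z)=\sum_{5L/58\le j\le L}\binom Ljz^j(1-z)^{L-j}.$$

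This polynomial maps $[0,1]$ into itself. By Hoeffding's inequality, $A\ge1-\eta$ on $[3/29,1]$ and $A\le\eta$ on $[0,2/29]$. The square $\chi(t)=A(z(t))^2$ has degree at most $2kL$ and the required properties. ∎

## References

[1] P. A. Parrilo, "Semidefinite programming relaxations for semialgebraic problems," *Math. Program.*, vol. 96, 2003.

[2] A. Chakraborty, P. Seiler, and G. J. Balas, "Nonlinear region of attraction analysis for flight control verification and validation," *Control Eng. Pract.*, vol. 19, 2011.

[3] T. Cunis and B. Legat, "Sequential sum-of-squares programming for analysis of nonlinear systems," arXiv:2210.02142, 2022.

[4] J. Olucak and T. Cunis, "On the practical implementation of a sequential quadratic programming algorithm for nonconvex sum-of-squares problems," arXiv:2602.02394, 2026.

[5] B. Legat, C. Yuan, and P. A. Parrilo, "Low-rank univariate sum of squares has no spurious local minima," arXiv:2205.11466, 2022.

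[6] A. A. Ahmadi and B. El Khadir, "On algebraic proofs of stability for homogeneous vector fields," arXiv:1803.01877, 2018.

[7] Y. Zhao, T. Zhao, and T. Gan, "Limits of polynomial converse Lyapunov theory: Global nonexistence and exponential degree complexity," arXiv:2612.03890, 2026.

[8] H. Feng and J. Lavaei, "Connectivity properties of the set of stabilizing static decentralized controllers," *SIAM J. Control Optim.*, vol. 58, 2020.

[9] M. D. Kvalheim, "Differential topology of the spaces of asymptotically stable vector fields and Lyapunov functions," arXiv:2503.10828, 2025.

[10] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.

[11] M. Putinar, "Positive polynomials on compact semi-algebraic sets," *Indiana Univ. Math. J.*, vol. 42, 1993.

[12] C. W. Scherer and C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Math. Program.*, vol. 107, 2006.

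[13] W. Hahn, *Stability of Motion*. Springer, 1967.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[15] W. Tan and A. Packard, "Stability region analysis using polynomial and composite polynomial Lyapunov functions and sum-of-squares programming," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[16] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Comput. Complexity*, vol. 4, 1994.

[17] H. Buhrman, I. Newman, H. Röhrig, and R. de Wolf, "Robust polynomials and quantum algorithms," *Theory Comput. Syst.*, vol. 40, 2007.
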